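# The Computational Cost of Transition Drift in Nonstationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under realizability, completeness, and bounded eluder dimension and covering numbers, slowly drifting MDPs can be learned with an expensive optimization oracle. We ask how often such an oracle must be called. We construct convex function classes, with three actions and polynomial-time least squares, on which K episodes with transition drift L require Ω(KL) calls to avoid linear dynamic regret. This holds after unlimited preprocessing, and even if the oracle knows the current MDP. The bound assumes that NP has no quasi-polynomial-size circuits, and that 1/L and the learner's memory and time per step are at most quasi-polynomial. Conversely, if the oracle knows the current transition kernels, least-squares value iteration matches this number of calls up to polynomial factors. If only the rewards drift, one call suffices.**

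## I. Introduction

In nonstationary reinforcement learning (RL), rewards and transition kernels change between episodes, and the agent competes with the best policy of each episode. Feng et al. [1] studied this problem with a general value function class. Their algorithm SW-OPEA relies on an oracle that optimizes jointly over the confidence sets of all steps.

Their subsequent algorithm LSVI-Nonstationary [2] aims to remove that oracle by combining least-squares value iteration (LSVI), bonuses and restarts. Its guarantee is stated under realizability, completeness and bounded covering numbers. Up to polynomial factors, the bound is $\sqrt K+KL_P^{1/4}+KL_r^{1/4}$, where $L_P$ and $L_r$ measure the drift of transitions and rewards per episode.

We study how far the oracle can be removed under these assumptions. Hardness of a stationary problem would not settle this question, because an expensive computation might be done once and then maintained cheaply as the environment moves. We therefore allow unlimited preprocessing and $M$ further calls to an oracle of unlimited power. Our contributions are as follows.

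**Transition drift requires repeated calls.** Suppose that NP has no quasi-polynomial-size circuits, and that $1/L_P$ and the learner's memory and time per step are at most quasi-polynomial. On our instances, whose optimal values are at most $1+o(1)$, the dynamic regret is at least

$$(1-\epsilon)K-O\left(\frac{M+1}{\epsilon L_P}\right)$$

for every $K$ and every fixed $\epsilon>0$. The rewards are fixed and known, and each function class is an explicit polytope of linear functions.

**This number of calls is sufficient up to polynomial factors.** For general classes, we give an algorithm that uses least squares and an oracle that knows the current kernels. Up to polynomial factors, its regret is

$$K^{2/3}+K(L_P+L_r)^{1/4}+K^2L_P/M.$$

The reward drift does not appear in the last term. Thus the two kinds of drift, which enter the statistical bound with the same exponent, have different computational costs.

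The main technical step is to build one convex class that is exactly Bellman complete for exponentially many transition kernels. Drift can then introduce a new hard problem without changing the class or the features.

### A. Related Work

*Dynamic regret:* Restarts and sliding windows have been analyzed for linear MDPs [3] and general classes [1], [2]. Wei and Luo [4] obtain the drift exponent $1/3$ from suitable optimistic base algorithms. Papadimitriou and Peng [5] prove a conditional polynomial lower bound on the time needed to update the solution of a tabular MDP. We know of no earlier lower bound on how often a nonstationary learner must repeat a superpolynomial computation.

*Computation in stationary RL:* The closest hardness results concern linear optimal value functions [6], [7]. They do not assume completeness, and they build a new learning problem for each formula. Exploration in block MDPs is separated from regression in [8].

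Efficient algorithms are known when the class contains the backup of every bounded value function [9], and in several settings where an entire linear space is Bellman complete [10]–[12]. Our instances need only the completeness assumption of [1], [2], so there is no conflict with those results.

*Techniques:* States that encode distributions come from hardness proofs for unobservable MDPs [13]. Curves through queried points, Johnson-type counting and the list form of low-degree testing come from probabilistically checkable proofs [14], [15]. We also use the collision calculation of the leftover hash lemma [16] and Adleman's derandomization [17]. The upper bound follows the familiar plan of building a policy cover and then running fitted value iteration, as in [11].

*Notation:* We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The operator $\operatorname{avg}$ is a uniform average. Quasi-polynomial in $d$ means $2^{(\log d)^{O(1)}}$.

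## II. Preliminaries

### A. Nonstationary MDPs

There are $K$ episodes of length $H$, with state space $\mathcal S$, action space $\mathcal A$ and fixed initial state $x_1$. Episode $k$ has kernels $P_h^k$ and mean rewards $r_h^k$. Realized rewards lie in $[0,1]$. The sequence of MDPs is fixed before the interaction.

Let $V_k^*$ be the optimal value in episode $k$. We measure performance by the expected dynamic regret

$$\operatorname{D\text{-}Regret}(K)=\sum_{k=1}^K V_k^*-\mathbb E[\text{total reward}].$$

The average variation budgets of [2] equal the largest one-episode changes:

$$L_P=\sup_{k,h,x,a}\|(P_h^{k+1}-P_h^k)(\cdot|x,a)\|_1,\qquad L_r=\sup_{k,h,x,a}|(r_h^{k+1}-r_h^k)(x,a)|.$$

### B. Function Approximation

The learner is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where members of $\mathcal F_h$ map $\mathcal S\times\mathcal A$ to $[0,H-h+1]$. Set $\mathcal F_{H+1}=\{0\}$ and

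$$(\mathcal T_h^kf)(x,a)=r_h^k(x,a)+\mathbb E_{x'\sim P_h^k(\cdot|x,a)}\max_{a'}f(x',a').$$

**Assumption 1 (Realizability).** *The optimal state-action value function of every episode belongs to $\mathcal F$.*

**Assumption 2 (Completeness).** *$\mathcal T_h^k\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $k,h$.*

For each $f\in\mathcal F$, fix a policy $\pi_f$ that maximizes $f$ at every state. We call these the *greedy policies*.

### C. Complexity Measures

Let $\mathcal N(\mathcal F_h,\epsilon)$ be the sup-norm covering number.

**Definition 1 (Eluder dimension [18]).** *The number $\dim_E(\mathcal F_h,\epsilon)$ is the largest length of a sequence of state-action pairs $z_1,z_2,\dots$ for which there are $\sigma\ge\epsilon$ and $f_t,g_t\in\mathcal F_h$ with $\sum_{s<t}(f_t-g_t)^2(z_s)\le\sigma^2<(f_t-g_t)^2(z_t)$ for all $t$.*

**Definition 2 (Bounded learner).** *A $(T,M)$-learner has $T$ bits of memory. At each step, a randomized Boolean circuit of size at most $T$ maps the memory and the latest observation to an action and a new memory.*

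*At most $M$ times, just before an episode $k$ that it chooses adaptively, the learner may call an oracle. The oracle overwrites the memory with an arbitrary function of the full history and of the MDPs of episodes $1,\dots,k$.*

*The circuits may vary with $k$ and $h$. They, the initial memory and the oracle may depend arbitrarily on $\mathcal F$, $K$, the drift bounds and the first MDP.*

One call can therefore solve the optimization problem of SW-OPEA, or supply any $T$-bit description of the current optimal policy.

## III. Oracle Calls under Drift

### A. The Hard Instance

A state describes the distribution of a token moving through a network. The transition kernels encode a Boolean formula. If the formula is satisfiable, some action sequence delivers the token to the end with probability one. If it is unsatisfiable, every sequence delivers it with exponentially small probability. Almost all reward requires delivery.

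The token carries a point and a claimed value of a low-degree polynomial at that point. When the formula is unsatisfiable, random tests spread the claimed value over many labels. A *filter* then destroys spread-out mass and preserves concentrated mass. Appendices A–C construct this filter with three actions and exact completeness.

### B. Algorithm LSVI-Cover

The algorithm uses the oracle only to renew a small set of exploratory policies. Given bounds $L_P,L_r$, put

$$L=L_P+L_r,\qquad W=\lceil\min\{K,L^{-3/4}\}\rceil,\qquad n_0=\lceil W^{2/3}\rceil.$$

**Algorithm 1** LSVI-Cover

1. Before episode 1, and then every $\lceil K/M\rceil$ episodes, ask the oracle for the policy cover of the current kernels (Lemma 8).
2. Restart every $W$ episodes. In each epoch, use the latest cover $\Psi$ available at its start:
   - Run each policy in $\Psi$ for $n_0$ episodes, stopping if the epoch ends.
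   - For $h=H,\dots,1$, fit $f_h\in\mathcal F_h$ to the labels $r_h+\max_a f_{h+1}(x_{h+1},a)$. Minimize the total squared loss to additive error 1.
   - Follow $\pi_f$ for the rest of the epoch.

### C. Theoretical Guarantees

All proofs are in the appendices.

**Theorem 1 (Lower bound).** *There is an absolute constant $C$ such that, for every $n\ge7$, there are a class $\mathcal F$ and a family $\mathcal M_n$ of MDPs with the following properties. Here $d=2^{\Theta(\log^3n)}$, $H\le d+2$ and $|\mathcal A|=3$.*

*(i) Each $\mathcal F_h$ consists of the functions $\langle\phi_h(x,a),z\rangle$ with $z$ in a polytope contained in $[0,2]^d$, and $\|\phi_h\|_1\le1$. The features are computable in polynomial time. Each polytope is the projection of a linear system constructible in time $\operatorname{poly}(d)$.*

*(ii) All members of $\mathcal M_n$ have the same rewards, satisfy Assumptions 1 and 2, and have optimal value at most $1+1/n$.*

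*(iii) Let $\epsilon\in[6/n,1)$, $L\in(0,1]$ and $T\ge1$. Suppose that 3SAT on $n$ variables has no circuit of size $(dT/L)^C$. For all $K,M$ and every $(T,M)$-learner, some sequence in $\mathcal M_n$ with $L_P\le L$ and $L_r=0$ forces*

$$\operatorname{D\text{-}Regret}(K)\ge(1-\epsilon)K-\frac{30(M+1)}{\epsilon L}.$$

*This remains true if the learner is told, in every episode, all kernels except that of the last transition.*

By (i), the eluder dimension and log covering number at scale $\epsilon$ are $O(d\log(d/\epsilon))$ [18]. The same bound holds for the state-action log covering number used in [2]. Least squares and width computations over $\mathcal F_h$ are convex programs of polynomial size.

**Theorem 2 (Upper bound).** *Let $M\ge1$, $d_E=\max\{1,\max_h\dim_E(\mathcal F_h,1/W)\}$ and $\iota=\log(4HW\max_h\mathcal N(\mathcal F_h,1/W))$. Under Assumptions 1 and 2, LSVI-Cover makes at most $M$ calls to an oracle that knows the current kernels, and*

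$$\operatorname{D\text{-}Regret}(K)=O\left(d_E^{5/2}H^3\iota^2\left[K^{2/3}+K(L_P+L_r)^{1/4}+\frac{K^2L_P}{M}\right]\right).$$

*On $\mathcal M_n$, it can be implemented as a $(\operatorname{poly}(d,W),M)$-learner.*

**Corollary 1.** *Suppose that NP has no quasi-polynomial-size circuits.*

*(a) For every $c$, the following holds for infinitely many $n$ and all $T,1/L\le2^{(\log d)^c}$. If a $(T,M)$-learner has regret at most $K/4$ on all sequences in $\mathcal M_n$ with $L_P\le L$, then $M+1\ge KL/240$.*

*(b) For no $\vartheta>0$ does an algorithm running in time $\operatorname{poly}(d,H,K)$ guarantee regret $\operatorname{poly}(d,H,\log K)\,[K^{1-\vartheta}+K(L_P+L_r)^\vartheta]$ on these families.*

Once $K$ and $1/L$ exceed a fixed polynomial in $d$, Theorem 2 attains regret $K/4$ with $1+\operatorname{poly}(d,\log W)KL$ calls. Part (a) is therefore tight up to polynomial factors.

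*Comparison with LSVI-Nonstationary:* Under the hypothesis of Corollary 1, no polynomial-time algorithm has the guarantee stated in [2] under its assumptions alone. This remains so if $1/4$ is replaced by any positive exponent. An efficient implementation needs a further assumption, such as the stronger closure condition of [9].

The obstacle is computational. On $\mathcal M_n$, the cover depends only on the kernels disclosed in Theorem 1(iii). An unbounded learner can compute it and attain Theorem 2 with $M=K$.

## IV. Conclusion

Under a standard circuit assumption, a bounded learner may have to repeat an intractable computation at a rate proportional to the transition drift. With fixed transitions, one such computation handles all subsequent reward drift. Two questions remain open: the exact tradeoff when $M\gg KL_P$, and whether two actions suffice for the lower bound.

## Appendix A: From Programs to Complete MDPs

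A *program* is a sequence of instructions $I_1,\dots,I_{H-2}$ acting on a vector $z\in\mathbb R^d$ of *registers*. Some registers are inputs. Each other register is zero until it is written, once, from earlier registers. There are three kinds of instruction.

- An *affine instruction* writes any number of registers. Each has the form $c+\sum_i\lambda_iz_i$, with $c\in[0,1]$, $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$.
- A *max gate* writes $\max\{z_i,z_j\}$. Longer maxima are chains of these gates.
- A *paired gate* writes both $\max\{z_i,z_o\}$ and $\max\{z_j,z_o\}$. It is *legal* at $z$ if $z_i+z_j\le2z_o$.

A *certificate* is a sequence of polytopes $\Theta_0\subseteq[0,1]^d$ and $\Theta_1,\dots,\Theta_{H-2}\subseteq[0,2]^d$, with unwritten registers equal to zero. We require that $I_s(\Theta_{s-1})\subseteq\Theta_s$, and that each paired gate $I_s$ is legal throughout $\Theta_{s-1}$.

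**The MDP.** Let $\mathcal S=\{w\in\mathbb R_{\ge0}^d:\|w\|_1\le1\}$ and $\mathcal A=\{0,1,2\}$. The initial state is a unit mass on the last register. Step $h\le H-2$ undoes $I_s$, where $s=H-1-h$. It moves only the mass on the registers written by $I_s$, and we call the resulting state $w^a$.

- At an affine register, each unit of mass earns reward $c$ and sends $\lambda_i$ to register $i$. The remainder is lost.
- At a max gate, action 0 sends the mass to the first argument. The other actions send it to the second.
- At a paired gate, action 0 sends both masses to $o$. Action 1 sends them to $(i,o)$, and action 2 sends them to $(o,j)$.

The last transition has a parameter $\theta\in\Theta_0$. Step $H-1$ has no reward. It moves to the first basis vector, a *win*, with probability $\langle w,\theta\rangle$, and to the zero vector otherwise. Step $H$ pays $w_1$.

**The class.** Put $\mathcal V_s=\{w\mapsto\langle w,z\rangle:z\in\Theta_s\}$. Set $\mathcal F_H=\{w\mapsto w_1\}$ and $\mathcal F_{H-1}=\mathcal V_0$. If step $h$ undoes an affine instruction $I_s$, set $\mathcal F_h=\mathcal V_s$. If it undoes a gate, set

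$$\mathcal F_h=\{(w,a)\mapsto\langle w^a,z\rangle:z\in\Theta_{s-1}\}.$$

Given the certificate, this class does not depend on the affine coefficients.

**Lemma 1.** *Assumptions 1 and 2 hold for every $\theta\in\Theta_0$.*

*Proof.* Let $z\in\Theta_{s-1}$. For an affine instruction, the reward plus $\langle w^a,z\rangle$ equals $\langle w,I_s(z)\rangle$.

For a gate, $\max_a\langle w^a,z\rangle=\langle w,I_s(z)\rangle$. In the paired case this holds because legality prevents $z_i$ and $z_j$ from both exceeding $z_o$. A single action attains the maximum for all $w$.

Hence, at the step undoing $I_s$, backups of $\mathcal V_{s-1}$ belong to $\mathcal F_h$, and greedy values of $\mathcal F_h$ belong to $\mathcal V_s$. The last two steps are immediate. This proves completeness, and realizability follows by backward induction. ∎

We describe certificates by linear systems with auxiliary variables. Every instruction is monotone and is a maximum of affine functions. So, for a block $G$ of instructions, the condition $G(z)\le v$ on its outputs is a linear system: introduce one variable per register and require it to dominate its defining expression.

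**Lemma 2.** *Let $\Sigma$ be a linear system in the existing registers $z$ and auxiliary variables that include $v$. Suppose that $\Sigma$ implies $G(z)\le v$. Suppose also that all paired gates of $G$ read existing registers and are legal under $\Sigma$. Then $\Sigma$ extends to a certificate for $G$ whose last system retains $\Sigma$ and implies $G(z)\le z'\le v$ for the outputs $z'$. The added size is linear in the size of $G$.*

*Proof.* After each instruction, retain $\Sigma$ and impose two conditions. Each register written so far in $G$ dominates its defining expression. Running the rest of $G$ from the current registers gives outputs at most $v$.

Executing the next instruction preserves both conditions. At the end, they give the two bounds by monotonicity. ∎

The range constraint $[0,2]^d$ will be added separately.

## Appendix B: The Program and Its Certificate

We use one external theorem. Degree always means total degree.

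**Low-degree test [15, Theorem 1.5].** *There is $c_0>0$ with the following property. Let $\delta>(D/q)^{c_0}$ and $f:\mathbb F_q^m\to\mathbb F_q$. Assign a polynomial of degree at most $D$ to each line. If $f$ agrees with the assigned polynomial at a random point of a random line with probability at least $3\delta$, then $f$ agrees with some $m$-variate polynomial of degree at most $D$ on at least a $2\delta$ fraction of points.*

### A. Parameters

Let $m=\lceil\log_2n\rceil$ and $R=48n^4$. Let $B$ be the least power of two with $B\ge6nR$. Set

$$\tau=1/B,\quad \ell=6\log_2B,\quad \eta_j=4^{-j}\tau,\quad N_j=4^{\ell(\ell+1-j)}B\quad(0\le j\le\ell),$$

$$J=2/\eta_\ell,\qquad \delta=\tau/(8N_0),\qquad A=2N_0/\delta.$$

Let $q>4$ be the least prime with

$$\rho:=\frac{3m}{q-4}\le\frac{\tau}{A^2},\qquad (m/q)^{c_0}<\delta.$$

Then $\log q=\Theta(\log^2n)$ and $\rho\le\min\{\delta,\tau^2/2\}$.

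Identify the $n$ Boolean variables with distinct points of $\{0,1\}^m\subset\mathbb F_q^m$. A formula $\varphi$ is a nonempty subset of the $8n^3$ ordered clauses.

An *array* $\mu$ has one register for each *point* $\alpha\in\mathbb F_q^m$ and *label* $y\in\mathbb F_q$. Define

$$\mathcal I(b)=\Big\{\mu:\sum_y(\mu(\alpha,y)-b)_+\le1\text{ for all }\alpha\Big\}.$$

This set is convex and downward closed. It has a linear description with one auxiliary variable per entry.

The input is an array in $\Theta_0=\{\mu\ge0\}\cap\mathcal I(0)$. The program runs $R$ *rounds*. Each round applies a filter, a line step, a clause step and another line step. The last register is $\max_y\mu(0,y)$ for the final array.

### B. Line and Clause Steps

A *test* $\xi$ is a direction or a clause. For each point $\alpha$, it specifies a curve $\gamma$ with $\gamma(0)=\alpha$ and a set of admissible univariate polynomials.

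- For a direction $\beta\in\mathbb F_q^m$, let $\gamma(t)=\alpha+t\beta$. All polynomials of degree at most $m$ are admissible.
- For a clause, let $\gamma$ be the curve of degree at most three that visits its variables at $t=1,2,3$. A polynomial $g$ is admissible if $\deg g\le3m$ and $g(1),g(2),g(3)$ are Boolean values satisfying the clause.

The program computes

$$\mu_\xi(\alpha,y)=\max_{g\text{ admissible},\ g(0)=y}\ \operatorname*{avg}_{t\in\mathbb F_q\setminus\{0,1,2,3\}}\mu(\gamma(t),g(t)).$$

A line step outputs the average of $\mu_\xi$ over all directions. A clause step computes $\mu_\xi$ for all clauses and then averages over $\xi\in\varphi$ in one affine instruction. Only these last coefficients depend on $\varphi$.

**Lemma 3.** *If $\mu\in\mathcal I(b)$, then $\mu_\xi\in\mathcal I(b+\tau)$.*

*Proof.* Fix $\alpha$ and $\xi$. Let $g_y$ attain the maximum for label $y$, and put

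$$a_y=\operatorname{avg}_t\big(\mu(\gamma(t),g_y(t))-b\big)_+\ge\mu_\xi(\alpha,y)-b.$$

The polynomials $g_y$ are distinct, so any two agree on at most a $\rho$ fraction of the values $t$. Any $j$ of the numbers $a_y$ therefore sum to at most $1+\binom j2\rho$.

If $2B$ of them exceeded $\tau$, we would have $2<1+2B^2\rho\le2$. Hence the number $j$ exceeding $\tau$ is less than $2B$, and

$$\sum_y(a_y-\tau)_+\le1+j(j\rho/2-\tau)\le1.\qquad∎$$

### C. The Filter

In round $i$, put $b=5(i-1)\tau$ and $b'=b+\tau$. The filter acts separately at each point $\alpha$, which we omit from the notation.

A *context* of level $j$ is a sequence $\kappa=(\chi_1,o_1,\dots,\chi_j,o_j)$. Each $o_j$ is either $\mathsf k$ (keep) or $\mathsf m$ (merge). The empty context has label set $\mathbb F_q$.

The hash $\chi_j$ maps all labels of level $j-1$ to $[N_j]\times\{0,1\}$. If $\chi_j(y)=(i,e)$, the next label is $(i,e)$ after a keep and $i$ after a merge. At each level, $\chi_j$ ranges over a pairwise independent family of size $O(q^2)$, obtained by truncating affine maps of a binary field.

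Let $\mathcal U$ be the polytope of nonnegative vectors $u=(u_\kappa(y))$ satisfying $\sum_yu_\varnothing(y)\le1$ and

$$\max_{\chi(y)=(i,e)}u_\kappa(y)\le u_{\kappa\chi\mathsf k}(i,e)\le\sum_{\chi(y)=(i,e)}u_\kappa(y),\qquad u_{\kappa\chi\mathsf m}(i)=\tfrac12\sum_eu_{\kappa\chi\mathsf k}(i,e).\tag{1}$$

Empty maxima are zero. By induction, $\sum_yu_\kappa(y)\le1$ in every context.

**The decoder.** For budgets $s=0,\dots,B$, compute

$$D_\varnothing(y;0)=b',\qquad D_\varnothing(y;s)=\max\{\mu(y),b'\}\quad(s\ge1),$$

$$D_{\kappa\chi\mathsf k}(i,e;s)=\max\Big\{b',\max_{\chi(y)=(i,e)}D_\kappa(y;s)\Big\},$$

$$D_{\kappa\chi\mathsf m}(i;s)=\max_{s_0+s_1=s}\tfrac12\sum_eD_{\kappa\chi\mathsf k}(i,e;s_e).$$

Here $b'$ is a constant register, so mass sent there earns $b'$ and is lost. The decoder's output $G(\mu)$ consists of the values $D_\kappa(y;B)$ at level $\ell$.

**Lemma 4.** *If $\mu\in\mathcal I(b)$, there is $u^\mu\in\mathcal U$ with $G(\mu)=b'+u^\mu$ at level $\ell$.*

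*Proof.* Take $u^\mu_\varnothing=(\mu-b')_+$ and use equality in the first inequality of (1). The support of $u^\mu_\varnothing$ has at most $B$ elements.

We claim that $D_\kappa(y;s)\le b'+u^\mu_\kappa(y)$, with equality if at most $s$ support elements map to $y$ along $\kappa$. This holds at level zero and passes through a keep. At a merge, the two cells have disjoint preimages, so the budget can be split to cover both. Taking $s=B$ finishes the proof. ∎

**The gates.** Run the decoder $J$ times on $\mu$, using fresh registers each time. At level $\ell$, let $Z_\kappa(y)$ be the average of the $J$ outputs. For $j=\ell,\dots,1$ and contexts $\kappa$ of level $j-1$, compute

$$Z_\kappa(y)=\operatorname*{avg}_\chi\ \max\{Z_{\kappa\chi\mathsf k}(i,e),\ Z_{\kappa\chi\mathsf m}(i)+2\eta_j\},\qquad(i,e)=\chi(y).\tag{2}$$

An affine instruction first adds the *premium* $2\eta_j$. For each $(\kappa,\chi,i)$, one paired gate then computes the maxima for both $e=0$ and $e=1$. The filter outputs $Z_\varnothing$.

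### D. One Certificate for All Formulas

**Lemma 5.** *The program has a certificate that does not depend on $\varphi$. The program and certificate can be constructed in time $2^{O(\log^3n)}$.*

*Proof.* We certify that a round takes $\mathcal I(b)$ into $\mathcal I(b+5\tau)$.

*Decoder.* Let $z^r$ be the output of run $r$. Before that run, introduce auxiliary variables $u^r\in\mathcal U$. At level $\ell$, require $G(\mu)\le b'+u^r$ and, if $r>1$, also $b'+u^r\le z^{r-1}$.

These conditions exclude no register vector. Indeed, the previous system implies $z^{r-1}\ge G(\mu)$, so $u^r=u^\mu$ satisfies them. Lemma 2 now certifies run $r$ and gives $G(\mu)\le z^r\le b'+u^r$.

After all runs, $b'+u^{r+1}\le z^r\le b'+u^r$ for $r<J$. Record the averaging as an equality, and let $u=\operatorname{avg}_ru^r\in\mathcal U$. Since $b'+u^1\le2$ and $z^J\ge0$, the average lies between $b'+u-2/J$ and $b'+u$. Thus the following holds for $j=\ell$:

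$$|Z_\kappa(y)-b'-u_\kappa(y)|\le\eta_j\quad\text{for all contexts of level }j.\tag{3}$$

*Gates.* Assume (3) at level $j$, and record the premium instructions as equalities. By (1),

$$\sum_eZ_{\kappa\chi\mathsf k}(i,e)\le2b'+2u_{\kappa\chi\mathsf m}(i)+2\eta_j\le2\big(Z_{\kappa\chi\mathsf m}(i)+2\eta_j\big).$$

So every paired gate at this level is legal.

Each maximum in (2) is at least $b'+u_\kappa(y)-\eta_j$ and at most

$$b'+3\eta_j+\sum_{y':\,\chi(y')\in\{i\}\times\{0,1\}}u_\kappa(y').$$

By pairwise independence, the average of this upper bound is at most $b'+u_\kappa(y)+3\eta_j+1/N_j$. Since $1/N_j\le\eta_j$, Lemma 2 with $v=b'+u+\eta_{j-1}$ certifies (3) at level $j-1$. At level zero, (3) gives $Z_\varnothing\in\mathcal I(b+2\tau)$.

*Line and clause steps.* For an input in $\mathcal I(b'')$, introduce auxiliary arrays $v_\xi\in\mathcal I(b''+\tau)$ that dominate the exact values $\mu_\xi$. They exist by Lemma 3. Lemma 2 and downward closure put each written array $\mu_\xi$ in $\mathcal I(b''+\tau)$.

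After averaging, record only that the output lies in $\mathcal I(b''+\tau)$. Convexity makes this valid for every $\varphi$.

*Range.* Require each register to lie between zero and one plus the sum of the premiums of the levels executed so far. Every instruction preserves these bounds. The premiums sum to at most $R\tau\le1$, and all constants $b'$ are at most $5R\tau\le1$. The final maximum needs no further constraint.

*Size.* There are $q^{O(\ell)}$ contexts and $q^{O(m)}$ points, tests and univariate polynomials. Also $R,B,J\le q$. The total size is $q^{O(\ell+m)}=2^{O(\log^3n)}$. ∎

Since $d\ge q^m$, we have $d=2^{\Theta(\log^3n)}$, and all these sizes are polynomial in $d$.

## Appendix C: Survival of the Token

Fix $\varphi$ and an action sequence. Until step $H-1$, the state is the distribution of a token moving backward through the program. Its choice at each gate is fixed. It *survives* if it reaches an input register.

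In each round, the token passes through a line step, a clause step, another line step and then the filter.

**Lemma 6.** *Suppose that a subprobability measure $w$ on labels enters the filter at one point and has all atoms at most $1/N_0$. At most $2\tau$ of its mass passes through.*

*Proof.* Let $|\kappa|$ count the merges in $\kappa$. From $D_\kappa(y;s)$, the token reaches $\mu$ with probability at most $s2^{-|\kappa|}$. This follows by induction, because a merge averages two bounds whose budgets sum to $s$.

Draw the independent hashes $\chi_1,\dots,\chi_\ell$ in advance. Given them, let $w_\kappa$ be the measure reaching $Z_\kappa$. At level $j$, it depends only on the first $j$ hashes. Summing over the $2^j$ keep and merge patterns, define

$$\Gamma_j=\mathbb E\sum_\kappa\|w_\kappa\|_2^2,\qquad \Phi_j=\mathbb E\sum_\kappa2^{-|\kappa|}\|w_\kappa\|_1.$$

Then $\Gamma_0\le1/N_0$ and $\Phi_0\le1$. The mass passing through is at most $B\Phi_\ell$.

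Fix a context of level $j-1$, and let $a_{ie}$ be its mass hashed to $(i,e)$. Pairwise independence gives

$$\mathbb E\sum_i(a_{i0}+a_{i1})^2\le\|w_\kappa\|_2^2+\frac{\|w_\kappa\|_1^2}{N_j},\qquad \mathbb E\sum_i(a_{i0}-a_{i1})^2=\|w_\kappa\|_2^2.$$

The squared masses leaving gate $i$ sum to at most $(a_{i0}+a_{i1})^2$. Hence $\Gamma_j\le\Gamma_{j-1}+1/N_j\le2/N_j$. By Cauchy–Schwarz,

$$\mathbb E\sum_{\kappa,i}|a_{i0}-a_{i1}|\le\sqrt{2^{j-1}N_j\Gamma_{j-1}}\le2^{-\ell/2}.$$

A paired gate keeps at most one of its two masses. So its kept mass plus half its merged mass is at most

$$\tfrac34(a_{i0}+a_{i1})+\tfrac14|a_{i0}-a_{i1}|.$$

It follows that $\Phi_j\le\frac34\Phi_{j-1}+\frac142^{-\ell/2}$. Therefore $\Phi_\ell\le2(3/4)^\ell\le2B^{-2}$. ∎

**Lemma 7.** *If $\varphi$ is satisfiable, some $\theta_\varphi\in\Theta_0$ and some action sequence give a win with probability one. If $\varphi$ is unsatisfiable, every action sequence has survival probability at most $e^{-3n}$.*

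*Proof.* Suppose first that $\varphi$ is satisfiable. Let $p$ be a multilinear extension of a satisfying assignment, and let $\theta_\varphi$ be the indicator of its graph.

Start at $(0,p(0))$ and choose $g=p\circ\gamma$ at each test. In each filter, keep the cell containing the token's label, and decode back to $p(\alpha)$. Each paired gate has at most one occupied cell, so these choices are available. The token stays on the graph and is never lost.

Now let $\varphi$ be unsatisfiable. Condition on the register at which the token enters a round. Let $(\alpha_i,y_i)$, for $i=1,2,3$, be its position after each of the three steps. Let $\gamma_i$ and $g_i$ be the curves and polynomials used.

The point $\alpha_1$ is uniform. For a fixed clause and $t\notin\{1,2,3\}$, the map $\alpha\mapsto\gamma(t)$ is an affine bijection. So $\alpha_2$ is uniform, and so is $\alpha_3$. Define

$$\Omega=\{(\alpha,y):\Pr[y_3=y\mid\alpha_3=\alpha]>1/N_0\}.$$

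This set has at most $N_0$ labels over each point. By Lemma 6, the token lands outside $\Omega$ and passes the filter with probability at most $2\tau$. It remains to bound the probability of landing in $\Omega$.

*A short list.* Let $\mathcal P$ contain the polynomials of degree at most $m$ that have at least a $\delta$ fraction of their graph in $\Omega$. If there were $A$ of them, inclusion–exclusion would give

$$N_0\ge|\Omega|/q^m\ge A\delta-A^2m/q\ge2N_0-\tau,$$

which is impossible. Thus $|\mathcal P|<A$.

*Points outside the list.* Remove the graphs of $\mathcal P$ from $\Omega$. Split the remainder $\Omega'$ into $N_0$ partial functions. Extend each to a function $f$ by using the $(m+1)$-st power of the first coordinate wherever it is undefined.

Every polynomial of degree at most $m$ agrees with $f$ on less than a $\delta+(m+1)/q\le2\delta$ fraction of points. By the low-degree test, the best agreement on a random line averages less than $3\delta$.

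The direction of the third step is zero with probability $q^{-m}\le\delta$. Otherwise, its line is uniform, and $g_3$ is chosen before a point is drawn from $q-4\ge q/2$ points of that line. Hence

$$\Pr[(\alpha_3,y_3)\in\Omega']\le N_0(\delta+6\delta)\le\tau.$$

*Points on the list.* For each $i\in\{2,3\}$, the probability that some $p\in\mathcal P$ has $p(\alpha_i)=y_i$ but $p\circ\gamma_i\ne g_i$ is at most $A\rho\le\tau$. Two members of $\mathcal P$ agree at $\alpha_1$ with probability at most $A^2m/q\le\tau$.

Exclude these three events and the event of landing in $\Omega'$. If the token lands in $\Omega$, some $p\in\mathcal P$ has $g_3=p\circ\gamma_3$. Then $p(\alpha_2)=y_2$, and therefore $g_2=p\circ\gamma_2$.

Consequently, $p$ is the unique member of $\mathcal P$ through $(\alpha_1,y_1)$, and it satisfies the sampled clause. That clause is independent of $(\alpha_1,y_1)$, and every polynomial fails at least one clause of $\varphi$.

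The token thus survives the round with probability at most

$$1-\frac1{8n^3}+6\tau\le1-\frac1{16n^3}.$$

Multiplying over $R=48n^4$ rounds proves the claim. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

Let $\mathcal M_n$ consist of the MDPs above, with any $\theta\in\Theta_0$, in which the clause kernels may be mixtures of the kernels of two formulas. Lemmas 1 and 5 give one class that is complete for every formula. Each $\mathcal F_h$ is convex, so it is also complete for mixtures.

Before the last step, a token collects premiums totaling at most $R\tau$ and at most one constant $b'\le5R\tau$. Every episode therefore pays at most $1/n$ apart from a win. This proves (i) and (ii).

For (iii), we may assume $1/L\le2^n$. Otherwise exhaustive search contradicts the circuit hypothesis.

**Phases.** Put $s=\lceil2/L\rceil$ and $E=(3+\lceil6/\epsilon\rceil)s$. Then $E\le30/(\epsilon L)$ and $Ee^{-3n}\le1/n$.

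Start with any fixed formula and $\theta=0$. A phase for a satisfiable formula $\varphi$ lasts $E$ episodes and has four stages.

1. Over $s$ episodes, linearly change the clause kernels from the previous formula to $\varphi$, keeping $\theta=0$.
2. Over $s$ episodes, linearly raise $\theta$ to $\theta_\varphi$.
3. Keep the MDP fixed for $E-3s\ge(1-\epsilon/2)E$ episodes.
4. Over $s$ episodes, linearly lower $\theta$ to zero.

Consecutive kernels differ by at most $2/s\le L$. By Lemma 7, the optimal value in stage 3 is at least one.

**Choosing the next formula.** Suppose the earlier formulas have been fixed. They determine the distribution of the learner's memory at the start of the next phase, including the effect of all earlier oracle calls.

Let $\omega$ consist of a sample of that memory, the learner's coins for the phase, and the coins selecting between kernels in stage 1. Its distribution does not depend on the next formula.

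For any formula $\varphi$, define a simulation $\operatorname{Sim}(\varphi,\omega)$. It runs the phase with $\theta=0$ throughout, and gives the learner the formulas and mixing weights. It stops at the first oracle call. It accepts if, before stopping, an episode after stage 1 has surviving mass greater than $e^{-3n}$.

For fixed $\omega$, this is a circuit of size $\operatorname{poly}(d,T,E)$ in $\varphi$, since all states are rational vectors of polynomial bit length. By Lemma 7, it never accepts an unsatisfiable formula.

Suppose it accepted every satisfiable formula with probability at least $1/n$. Draw $8n^4$ independent copies of $\omega$. A given satisfiable formula is rejected by all of them with probability at most $e^{-8n^3}$.

There are at most $2^{8n^3}$ formulas, so some choice of copies works for all satisfiable formulas. The disjunction of these simulations decides 3SAT with size at most $(dT/L)^C$, a contradiction.

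Hence some satisfiable $\varphi$ is accepted with probability less than $1/n$. Use it for the next phase. This choice depends only on distributions, so the entire sequence is fixed before the interaction.

**Regret.** In the real phase, declare a win when a fresh uniform variable in $[0,1]$ falls below $\langle w,\theta\rangle$. With probability at least $1-2/n$, the simulation does not accept and all $E$ of these variables exceed $e^{-3n}$.

On that event, induction over episodes shows that the real run agrees with the simulation, and has no win, until the first oracle call. Let $\pi_{\rm call}$ be the probability of a call in the real phase. The regret of the phase is at least

$$E\left(1-\frac\epsilon2-\frac3n-\pi_{\rm call}\right)\ge E(1-\epsilon-\pi_{\rm call}).$$

The call probabilities sum to at most $M$. Expected regret in an unfinished phase is nonnegative. Summing over complete phases gives $(1-\epsilon)K-E(M+1)$ and proves Theorem 1. ∎

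**Proof of Corollary 1.** For $T,1/L\le2^{(\log d)^c}$, the size $(dT/L)^C$ is bounded by a quasi-polynomial in $n$. The circuit hypothesis therefore holds for infinitely many $n$. Taking $\epsilon=1/2$ gives (a).

For (b), take $K=d^{c'}$, $L=K^{-1/2}$ and $M=0$, with $c'$ a sufficiently large constant. The algorithm is then a $(\operatorname{poly}(d),0)$-learner with regret $o(K)$, contradicting (a). ∎

## Appendix E: Proof of Theorem 2

Put $\Lambda=\lceil\log_2(2HW)\rceil=O(\iota)$.

**Lemma 8 (Policy cover).** *Fix the kernels and $\epsilon\ge1/W$. For each $h$, there is a set $\Psi_h$ of at most $d_E\Lambda$ greedy policies with the following property. If $f,g\in\mathcal F_h$ satisfy $\mathbb E_\pi|f-g|\le\epsilon/(d_E^2\Lambda)$ for all $\pi\in\Psi_h$, then $\mathbb E_\pi|f-g|\le2\epsilon$ for every greedy policy. Expectations are taken at step $h$.*

*Proof.* Start with the empty set. While the property fails, add a violating policy $\pi_t$, with witness $u_t=|f_t-g_t|$.

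Summing over the scales $\sigma=2^i\epsilon$ with $0\le i<\Lambda$, we have $u_t\le\epsilon+\sum_\sigma\sigma\mathbf 1\{u_t>\sigma\}$. So some scale satisfies $\Pr_{\pi_t}[u_t>\sigma]\ge\epsilon/(\Lambda\sigma)$.

If more than $d_E\Lambda$ policies are added, then $d_E+1$ of them share a scale $\sigma$. For each of these, draw $z_t$ from $\pi_t$ conditioned on $u_t>\sigma$. For $s<t$, we have $\mathbb Eu_t(z_s)\le\sigma/d_E^2$.

There are at most $d_E^2$ such pairs. In some outcome, the sum of $u_t(z_s)$ over all of them is at most $\sigma$. This outcome is an eluder sequence of length $d_E+1$, a contradiction. ∎

The oracle returns $\Psi=\bigcup_h\Psi_h$, with $\epsilon$ specified below. Put $S=\lceil K/M\rceil$ and $\zeta=HLW$.

**Regression error.** Consider an epoch that completes its $N=n_0|\Psi|\le W$ exploration episodes. These episodes are independent. Let $\mathcal T_h$ be the Bellman operator of the epoch's first episode.

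Fix $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, and put $f^\circ=\mathcal T_hf'\in\mathcal F_h$. Let $z_t$ be the sampled state-action pairs and $y_t$ the labels formed from $f'$. The conditional mean of $y_t$ is within $\zeta$ of $f^\circ(z_t)$. Define

$$X_t=(f(z_t)-y_t)^2-(f^\circ(z_t)-y_t)^2,\qquad v=\sum_t\mathbb E(f-f^\circ)^2(z_t).$$

Then $|X_t|\le H^2$, $\sum_t\mathbb EX_t\ge v/2-2N\zeta^2$ and $\sum_t\mathbb EX_t^2\le4H^2v$.

Apply Bernstein's inequality and a union bound over all $h$ and over $1/W$-covers for $f$ and $f'$. Rounding to the covers changes these sums by $O(H)$. With probability at least $1-1/W$, all pairs therefore satisfy

$$\sum_tX_t\ge v/4-2N\zeta^2-O(H^2\iota).$$

The fitted pair has $\sum_tX_t\le1$, so $v=O(H^2\iota+N\zeta^2)$.

**Transfer to other policies.** For a fixed policy, its distributions in episodes $t$ apart differ by at most $HL_Pt$ in $\ell_1$. Apply Cauchy–Schwarz to the $n_0$ episodes of each $\pi\in\Psi$. Under the kernels seen by the oracle, this gives

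$$\mathbb E_\pi|f_h-\mathcal T_hf_{h+1}|\le\xi:=C'\left(H\sqrt{\iota/n_0}+\sqrt{d_EH\Lambda}\,\zeta+H^2L_P(S+W)\right)$$

for an absolute constant $C'\ge1$.

Choose $\epsilon=d_E^2\Lambda\xi\ge1/W$. By Lemma 8, every greedy policy has expected absolute residual at most $2\epsilon$ under those kernels, and hence at most $3\epsilon$ in the epoch's first episode.

By realizability, that episode has an optimal greedy policy $\pi^*$. Telescoping the Bellman residuals gives

$$V^*-V^{\pi_f}\le\sum_h(\mathbb E_{\pi^*}+\mathbb E_{\pi_f})|f_h-\mathcal T_hf_{h+1}|\le6H\epsilon.$$

Moving to another episode of the epoch adds at most $2H^2LW$.

**Summation.** Exploration and the failure event cost $O(d_EH^2\Lambda n_0)$ per epoch. The total regret is therefore

$$O\left(d_E^{5/2}H^3\iota^2K\,[W^{-1/3}+LW+L_PS]\right).$$

Substituting $W$ and $S$ gives the stated bound.

On $\mathcal M_n$, the proof of Lemma 1 lets us take each greedy policy to be a fixed action sequence, which uses $O(H)$ bits. Each regression is a convex quadratic program. Rounding its labels to $O(\log(HW))$ bits and solving it exactly gives additive error at most 1 in polynomial time. Thus memory and time per step are $\operatorname{poly}(d,W)$.

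Finally, $\mathcal F_H$ is a singleton, so $\Psi_H$ is empty. The cover therefore does not depend on the last transition. ∎
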